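# When Is Intersection Enough? Cop-Win and Helly Graphs in Distributed Interval Observation of Locally Sensed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on which graphs interval estimates can be fused by intersection alone. We consider interconnected linear systems whose subsystems are coupled along the edges of a connected undirected communication graph. Each agent measures exactly its own subsystem, can locally eliminate an unknown attack signal, and intersects its box estimate with those of its neighbors once per sample. We show that a stable observer of this type exists for every plant if and only if one cop can catch a robber on the graph. Suppose further that the sensors are noise-free, the initial state is known, the process noise is bounded coordinatewise, and every attack feedthrough matrix has full column rank. Then intersection yields the tightest intervals that any protocol with one exchange per sample can achieve, for every nonnegative plant, if and only if the graph is a Helly graph. On every other graph the loss is unbounded over such plants. We also give a stability test for arbitrary graphs in terms of a non-backtracking matrix.

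## I. Introduction

Interval observers provide guaranteed bounds on the state of a system with bounded noise. They are easy to distribute, because the intersection of correct intervals is again correct. Khajenejad, Brown and Martínez [1] built on this fact to design the Distributed Simultaneous Input and State Interval Observer (DSISO), which tolerates unbounded false data injection attacks. They proved stability under *collective positive detectability over neighborhoods* (CPDN), and remarked that good connectivity can compensate for scarce measurements.

Their related papers [2], [3] characterize stability of the error comparison system, for given gains, by the existence of a Schur stable selection of rows. In [3], the gains and the selection are sought by mixed-integer programming. These are tests on the numerical data of one system, and they do not identify the graphs that suit the method. For other estimators, the shape of a connected graph has no bearing on stabilizability. Collective detectability suffices for point-valued observers [4], [5], and for intersection of exact sets when the plant is nonsingular and attack-free [6].

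We ask which graphs suit intersection of intervals when, as in a power or transportation network, the agents sit on the plant and communicate along its couplings. Information and uncertainty then travel at the same speed, and the geometry of the graph becomes decisive.

*Contributions.* Assume that each agent measures exactly its own subsystem and satisfies the attack rank condition of [1]. We prove the following.

1. One explicit choice of DSISO gains is stable whenever any box observer in the given coordinates is, including nonlinear and time-varying ones (Theorem 1).
2. A stable box observer exists for every plant if and only if the graph is cop-win (Theorem 2). CPDN can be far more restrictive: on a path of eight agents it admits only plants with $\|A\|_\infty<1$, whereas Theorem 2 admits all plants.
3. Assume noise-free sensors, a known initial state, coordinatewise process noise and injective attack feedthrough. On a Helly graph, DSISO matches unrestricted forwarding of all measurements for every nonnegative plant. On any other graph, no box observer comes within a plant-independent factor of this benchmark (Theorem 3).
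4. On any graph, a non-backtracking spectral radius below one ensures stability, and a periodic second exchange ensures it for all plants (Theorem 4).

The two graph classes are classical, and we use their characterizations from [7]–[10]. Helly graphs are also known to be those that one cop can guard in every isometric supergraph [11]. Our Lemma 3(i) is a ball-intersection argument of the same kind. For stochastic weights, our recursion is the dynamic program for chasing a random robber [12]. Splitting the noise by its arrival time, as in Lemma 2, is standard in decentralized control with delays [13]. The new contribution is the equivalence between these graph properties and the performance of an observer.

## II. Preliminaries

*Notation.* Absolute values, inequalities and minima are taken entrywise. The symbol $\|\cdot\|$ denotes the maximum norm or its induced norm, $\rho$ the spectral radius, and $\mathbf 1$ the all-ones vector. A *box* is a product of closed intervals.

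*Graph-theoretic Notions.* Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N$ vertices and hop distance $\ell$. We write $\mathcal N_i=\{j:\ell(i,j)\le1\}$.

In the cop and robber game, the cop and then the robber choose vertices. Starting with the cop, they alternately stay put or move along an edge. The graph is *cop-win* if the cop can force them to occupy the same vertex. He can then win from any position, by first walking to a winning start. The graph is *dismantlable* if it reduces to one vertex by repeatedly deleting a vertex $p$ with $\mathcal N_p\subseteq\mathcal N_q$ for some $q\ne p$, neighborhoods being taken in the current graph.

**Proposition 1** ([7], [8]). *A finite graph is cop-win if and only if it is dismantlable.*

A graph is *Helly* if every pairwise intersecting family of balls $\{q:\ell(p,q)\le r\}$ has a common vertex. Trees are examples. It is *clique-Helly* if the same holds for maximal cliques.

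**Proposition 2** ([9]; see also [10, Theorem 4.1]). *A finite graph is Helly if and only if it is dismantlable and clique-Helly.*

## III. Problem Formulation

***System Assumptions.*** As in [1], the agents $i\in\mathcal V$ observe

$$
x_{k+1}=Ax_k+Bw_k+Gd_k,\qquad y^i_k=C^ix_k+D^iv^i_k+H^id_k, \tag{1}
$$

where $x_k\in\mathbb R^n$. The known bounds are $|x_0|\le\bar x$, $|w_k|\le\omega$ and $\|v_k^i\|\le\nu$. Set $\epsilon=\max\{\|\omega\|,\nu\}$. The *zero trajectory* is the one with $x_0$, $w$, $v$ and $d$ all zero.

***Unknown Input Signal Assumptions.*** The attack $d_k$ is arbitrary. A singular value decomposition of $H^i$ writes it as $d_k=V_1^id^i_{1,k}+V^i_2d^i_{2,k}$ and splits $y_k^i$ into

$$
z^i_{1,k}=C^i_1x_k+D^i_1v^i_k+S^id^i_{1,k},\qquad z^i_{2,k}=C^i_2x_k+D^i_2v^i_k,
$$

with $S^i$ invertible. The rows of $C_1^i$ and $C_2^i$ are linear combinations of those of $C^i$.

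**Assumption 1** ([1]). Each $C_2^iGV_2^i$ has full column rank.

This is vacuous if $H^i$ has full column rank, and in particular if there is no attack.

**Assumption 2** (Local Coupling and Sensing). Each coordinate $s$ has an owner $\pi(s)\in\mathcal V$. Let $\Pi^i$ be the diagonal projector onto the coordinates owned by $i$. Then:

- $A_{st}=0$ whenever $\ell(\pi(s),\pi(t))\ge2$;
- $C^i=C^i\Pi^i$, and $\Gamma^iC_2^i=\Pi^i$ for some matrix $\Gamma^i$.

Thus an agent's sensors involve no state but its own, and their attack-free part determines that state up to noise. An agent may own any number of coordinates, including none. We call (1) a *plant on $\mathcal G$* if both assumptions hold. Inside $\ell$, a coordinate stands for its owner.

**Definition 1** (Box Observer). A box observer maintains boxes $\mathcal X^i_k\subset\mathbb R^n$, starting from $[-\bar x,\bar x]$. By any rule, agent $j$ forms a box $\mathcal X^{j,0}_{k+1}$ containing every $x_{k+1}$ consistent with (1), the noise bounds, $x_k\in\mathcal X^j_k$, and the readings $y^j_k,y^j_{k+1}$. Then

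$$
\mathcal X^i_{k+1}=\bigcap_{j\in\mathcal N_i}\mathcal X^{j,0}_{k+1}.
$$

Let $h_k(i,s)$ be the half-width of side $s$ of $\mathcal X^i_k$. The observer is *input-to-state stable* (ISS) if $\|h_k\|\le\beta(\|\bar x\|,k)+\gamma(\epsilon)$ for all bounds and admissible trajectories, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$.

By induction, every box observer satisfies $x_k\in\mathcal X_k^i$.

**Problem 1.** For which graphs does every plant admit an ISS box observer? For which graphs does a box observer lose nothing against protocols with unlimited memory and message size?

## IV. Stability and Exactness of Intersection

### A. The Observer and its Width Dynamics

By Assumption 1, agent $i$ can eliminate the attack. For any gains $L^i,\Gamma^i$, it obtains

$$
x_{k+1}=\mathtt A^ix_k+\mathtt L^i\eta^i_k+\Psi^i\xi^i_k, \tag{2}
$$

where $\eta^i_k=(v^i_k,w_k,v^i_{k+1})$ has a known bound $\bar\eta^i$, and $\xi^i_k=(z^i_{1,k},z^i_{2,k},z^i_{2,k+1})$ is measured. DSISO is the box observer that evaluates (2) in interval arithmetic. Hence it satisfies

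$$
h_{k+1}(i,\cdot)\le\min_{j\in\mathcal N_i}\big(|\mathtt A^j|\,h_k(j,\cdot)+|\mathtt L^j|\,\bar\eta^j\big). \tag{3}
$$

Appendix A derives (2), and shows that the input intervals of DSISO are bounded whenever its state intervals are. It also shows that, for all gains,

$$
\mathtt A^j_{st}=A_{st}\quad\text{whenever }\ell(j,t)\ge2. \tag{4}
$$

We use the *reset gains* $L^i=0$ and $\Gamma^iC_2^i=\Pi^i$, with which an agent overwrites its own coordinates by their measured values.

Let $\Omega=\{(i,s):\ell(i,s)\ge2\}$. For $a\in\mathbb R^n$, let $a_\Omega$ be the function equal to $a_s$ at $(i,s)\in\Omega$ and to zero elsewhere. For $g\ge0$, define

$$
(\mathcal Fg)(i,s)=\min_{j\in\mathcal N_i}\ \sum_{t:\,\ell(j,t)\ge2}|A_{st}|\,g(j,t)\quad\text{on }\Omega, \tag{5}
$$

and $\mathcal Fg=0$ off $\Omega$.

Equation (5) is a pursuit played backward in time. The cop moves from $i$ to the neighbor $j$ whose interval is adopted. The robber, who represents the source of uncertainty, moves from $s$ to a coordinate $t$ that drives it. He is caught if $t$ is measured within one hop of $j$.

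**Lemma 1** (Two-Sided Comparison). *Consider a plant on $\mathcal G$.*

*(i) On the zero trajectory, every box observer satisfies $h_k\ge g_k$, where $g_0=\bar x_\Omega$ and $g_{k+1}=\mathcal Fg_k$. If $B=I$, one may take $g_{k+1}=\mathcal Fg_k+\omega_\Omega$.*

*(ii) For a constant $c$ depending only on the system matrices and gains, DSISO with reset gains satisfies $h_k\le c\epsilon$ off $\Omega$ and $h_{k+1}\le\mathcal Fh_k+c\epsilon$ everywhere, for all $k\ge1$.*

*Proof.* See Appendix B. ∎

Put $f_k=\mathcal F^k\mathbf 1_\Omega$. Since $\mathcal F$ is monotone and positively homogeneous, $\|f_{k+m}\|\le\|f_k\|\|f_m\|$. By Fekete's lemma,

$$
\lambda_*:=\lim_{k\to\infty}\|f_k\|^{1/k}=\inf_{k\ge1}\|f_k\|^{1/k}.
$$

**Theorem 1** (Exact Stability Condition). *For a plant on $\mathcal G$, the following are equivalent: some box observer is ISS; $\lambda_*<1$; DSISO with reset gains is ISS.*

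*Proof.* Take $\bar x=\mathbf 1$ and $\epsilon=0$. Lemma 1(i) gives $\|h_k\|\ge\|f_k\|\ge\lambda_*^k$, so ISS requires $\lambda_*<1$.

For the converse, note that $\mathcal F(g+a)\le\mathcal Fg+\|A\|a$ for scalars $a\ge0$. Iterating Lemma 1(ii) gives constants $c_m$ such that

$$
\|h_{k+m}\|\le\|f_m\|\,\|h_k\|+c_m\epsilon,\qquad k,m\ge1. \tag{6}
$$

By (3), $\|h_1\|$ is at most a constant times $\|\bar x\|+\epsilon$. If $\lambda_*<1$, some $m$ has $\|f_m\|<1$, and (6) yields ISS. ∎

In particular, the attack matrices $G$ and $H^i$ have no further influence on stability once Assumptions 1 and 2 hold.

### B. Graphs that Guarantee Stability

**Theorem 2** (Cop-Win Graphs).

*(i) If $\mathcal G$ is cop-win, DSISO with reset gains is ISS for every plant on $\mathcal G$. For $k>N^2$, its widths are at most a constant times $\epsilon$, regardless of the initial box.*

*(ii) If $\mathcal G$ is not cop-win, there is an attack-free plant on $\mathcal G$ for which every box observer has $\|h_k\|\ge2^k$ on the zero trajectory when $\bar x=\mathbf 1$. This plant can be chosen with $A\ge0$, or alternatively with $A^2=0$.*

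*Proof.* Let $\mathcal W_0=\{(i,p)\in\mathcal V^2:\ell(i,p)\ge2\}$ and

$$
\mathcal W_{k+1}=\{(i,p)\in\mathcal W_0:\ \forall j\in\mathcal N_i\ \exists q\in\mathcal N_p,\ (j,q)\in\mathcal W_k\}.
$$

Thus $(i,p)\in\mathcal W_k$ means that a robber at $p$ can survive $k+1$ moves of a cop who is at $i$ and moves first. These sets decrease, so they equal their limit $\mathcal W_\infty$ for $k\ge N^2$. The graph is cop-win exactly when $\mathcal W_\infty=\emptyset$.

(i) We claim that $f_k(i,s)>0$ implies $(i,\pi(s))\in\mathcal W_k$. This is clear for $k=0$. If $f_{k+1}(i,s)>0$, then for every $j\in\mathcal N_i$ there is a $t$ with $A_{st}\ne0$ and $f_k(j,t)>0$. Since $\pi(t)\in\mathcal N_{\pi(s)}$, the claim follows by induction. Hence $f_{N^2}=0$, and Theorem 1 and (6) apply.

(ii) Let $M_{pq}=1$ if $q\in\mathcal N_p$, and $M_{pq}=0$ otherwise. With one or two directly measured coordinates per agent, take respectively

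$$
A=2M\qquad\text{or}\qquad A=M\otimes\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.
$$

The first matrix is nonnegative, and the second has square zero. Both satisfy $\sum_{t:\pi(t)=q}|A_{st}|=2$ for every $q\in\mathcal N_{\pi(s)}$. Induction in (5) gives $f_k(i,s)\ge2^k$ whenever $(i,\pi(s))\in\mathcal W_k$. Lemma 1(i) finishes the proof. ∎

**Remark 1.** CPDN requires, for every $(i,s)$, some $j\in\mathcal N_i$ and gains with $\sum_t|\mathtt A^j_{st}|<1$. If $\ell(i,s)\ge4$, every $t$ with $A_{st}\neq0$ has $\ell(j,t)\ge2$. Then (4) forces $\sum_t|A_{st}|<1$. So on graphs of radius at least four, such as the eight-vertex path, CPDN implies $\|A\|<1$.

### C. Graphs on which Intersection Is Exact

With one exchange after each measurement, the data that can influence agent $i$ at time $k$ are

$$
\mathcal Y^i_k=\{y^j_\tau:\ \tau\le k,\ \ell(i,j)\le k-\tau+1\}.
$$

Let $\mathcal I^*_k(i,s)$ be the set of values of $(x_k)_s$ over all admissible trajectories that reproduce these data. Every guaranteed estimate based on $\mathcal Y_k^i$ contains this set. The set itself can be computed if all agents store and forward all measurements. We compare box observers with this benchmark in the following regime.

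**Assumption 3.** $B=I$, $\nu=0$, $\bar x=0$, and every $H^i$ has full column rank (which includes the attack-free case).

**Theorem 3** (Helly Graphs). *Consider plants on $\mathcal G$ that satisfy Assumption 3.*

*(i) If $\mathcal G$ is Helly and $A\ge0$, then DSISO with reset gains returns exactly $\mathcal I_k^*(i,s)$, for every agent, coordinate, time and trajectory. For arbitrary $A$, its widths are at most the benchmark widths of the plant with matrix $|A|$.*

*(ii) If $\mathcal G$ is not Helly, then for every $R>0$ there are an attack-free plant with $A\ge0$ and a triple $(i,s,k)$ with the following property. The interval $\mathcal I^*_k(i,s)$ has positive width, and on the zero trajectory every box observer returns an interval at least $R$ times wider.*

The proof rests on two lemmas. The first computes the benchmark, and the second supplies the graph geometry.

**Lemma 2** (Information Limit). *Under Assumption 3, $\mathcal I_k^*(i,s)$ is, on every trajectory, an interval of half-width*

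$$
u^A_k(i,s)=\sum_{m=0}^{k-1}\ \sum_{t:\,\ell(i,t)\ge m+2}\big|(A^m)_{st}\big|\,\omega_t. \tag{7}
$$

*This quantity is bounded in $k$.*

*Proof.* The reading $y^j_\tau$ determines, and is determined by, the pair $(\Pi^jx_\tau,d_\tau)$. Hence $\mathcal Y_k^i$ is equivalent to $d_0,\dots,d_k$ together with the entries $(x_\tau)_t$ for which $\tau\le k$ and $\ell(i,t)\le k-\tau+1$. Call such pairs $(\tau,t)$ *visible*. For $\tau\ge1$,

$$
(x_\tau)_t=\sum_{t'}A_{tt'}(x_{\tau-1})_{t'}+(Gd_{\tau-1})_t+(w_{\tau-1})_t.
$$

If $(\tau,t)$ is visible and $A_{tt'}\ne0$, then $(\tau-1,t')$ is visible. So the data determine $(w_{\tau-1})_t$ at all visible pairs. Conversely, by induction on $\tau$ from $x_0=0$, these noise entries and $d$ determine the data.

The remaining entries are the $(w_{k-1-m})_t$ with $\ell(i,t)\ge m+2$. Given the data, they range freely and independently over $[-\omega_t,\omega_t]$. Since $x_k=\sum_{m<k}A^m(w_{k-1-m}+Gd_{k-1-m})$, we obtain (7). The inner sum is empty once $m+2>\operatorname{diam}\mathcal G$. ∎

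**Lemma 3** (One Neighbor for All Directions).

*(i) If $\mathcal G$ is Helly, then for all $i,p\in\mathcal V$ there is a $j\in\mathcal N_i$ such that*

$$
\ell(j,q)\le\max\{\ell(p,q),\ \ell(i,q)-1\}\qquad\text{for all }q\in\mathcal V. \tag{8}
$$

*(ii) If $\mathcal G$ is cop-win but not Helly, there are $i,p$ with $\ell(i,p)=2$ such that the set $U=\{q\in\mathcal N_p:\ell(i,q)\le2\}$ is contained in no $\mathcal N_j$ with $j\in\mathcal N_i$.*

*Proof.* (i) Around each $q$, take the ball whose radius is the right side of (8). All these balls contain $p$, and each meets the ball $\mathcal N_i$. A common vertex of these balls and $\mathcal N_i$ is the required $j$.

(ii) Suppose no such pair exists. Let $Q_1,\dots,Q_r$ be pairwise intersecting maximal cliques, with union $Q$. Any two vertices of $Q$ are within distance two. Among the vertices $p$ with $Q_1\subseteq\mathcal N_p$, choose one that maximizes $|Q\cap\mathcal N_p|$.

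Suppose $i\in Q\setminus\mathcal N_p$. The vertex $i$ lies in a clique meeting $Q_1$, so $\ell(i,p)=2$. The corresponding set $U$ contains $Q\cap\mathcal N_p$. By hypothesis, some $\mathcal N_j$ contains both $U$ and $i$, which contradicts the choice of $p$.

Thus $Q\subseteq\mathcal N_p$, and maximality of the cliques puts $p$ in each of them. So $\mathcal G$ is clique-Helly. By Propositions 1 and 2 it is Helly, a contradiction. ∎

*Proof of Theorem 3.* (i) Under Assumption 3, the noise term in (3) is $(I-\Pi^j)\omega$, and the rows of $\mathtt A^j$ owned by $j$ vanish (Appendix A). Since $h_0=0$, taking $j=\pi(s)$ in (3) shows that $h_k=0$ off $\Omega$ for all $k$. With (4), this gives

$$
h_{k+1}\le\mathcal Fh_k+\omega_\Omega,\qquad k\ge0. \tag{9}
$$

We prove $h_k\le u_k^{|A|}$ by induction on $k$. Fix $(i,s)\in\Omega$, and choose $j$ by Lemma 3(i) with $p=\pi(s)$. Then

$$
\begin{aligned}
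h_{k+1}(i,s)&\le\omega_s+\sum_{s'}|A_{ss'}|\,u_k^{|A|}(j,s')\\
&=\omega_s+\sum_{m=1}^{k}\ \sum_{t:\,\ell(j,t)\ge m+1}(|A|^m)_{st}\,\omega_t.
\end{aligned}
$$

A nonzero term has $\ell(s,t)\le m$. For such a term, (8) gives

$$
m+1\le\ell(j,t)\le\max\{m,\ \ell(i,t)-1\},
$$

so $\ell(i,t)\ge m+2$. Every nonzero term therefore occurs in $u^{|A|}_{k+1}(i,s)$, whose $m=0$ term is $\omega_s$. This completes the induction.

If $A\ge0$, the DSISO interval contains $\mathcal I_k^*(i,s)$ and, by Lemma 2, is no wider. The two intervals coincide.

(ii) Give each agent one directly measured coordinate, and set $\omega=\mathbf 1$.

If $\mathcal G$ is not cop-win, take $A=2M$ and $(i,s)\in\mathcal W_\infty$. Lemma 1(i) gives $h_{k+1}(i,s)\ge f_k(i,s)\ge2^k$. On the other hand, $u^A_{k+1}(i,s)$ is at least one and is bounded in $k$. Any sufficiently large $k$ works.

If $\mathcal G$ is cop-win, take $i,p,U$ from Lemma 3(ii). Set $A_{pq}=R$ for $q\in U$, and set all other entries to zero. No vertex of $U$ is at distance three or more from $i$, so $u_2^A(i,p)=1$. However, Lemma 1(i) gives

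$$
h_2(i,p)\ge1+R\min_{j\in\mathcal N_i}|U\setminus\mathcal N_j|\ge1+R.\qquad∎
$$

**Remark 2.** If $\nu>0$ and the rest of Assumption 3 holds, then $h_k\le c\nu$ off $\Omega$. On $\Omega$, (9) holds with $\omega+c\nu\mathbf 1$ in place of $\omega$. On a Helly graph, the same induction gives $h_k\le u_k^{|A|}+O(\nu)$, uniformly in $k$.

### D. Arbitrary Graphs

Define a weighted non-backtracking matrix $\mathcal B$ (cf. [14]), indexed by the agent–coordinate pairs $(p,s)$ with $\ell(p,s)=1$:

$$
\mathcal B_{(p,s),(q,t)}=\begin{cases}|A_{st}|,&q=\pi(s)\text{ and }\pi(t)\ne p,\\0,&\text{otherwise.}\end{cases}
$$

This matrix omits the internal dynamics of the subsystems, which may therefore be arbitrarily unstable in part (i) below.

**Theorem 4** (Stability on Any Graph). *Consider a plant on $\mathcal G$.*

*(i) We have $\lambda_*\le\rho(\mathcal B)$. Hence DSISO with reset gains is ISS if $\rho(\mathcal B)<1$.*

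*(ii) Let $\mathcal G$ be $\Delta$-regular, $\Delta\ge2$, with no cycles of length three or four. Suppose each agent owns one coordinate and $|A_{st}|=a$ whenever $\ell(s,t)=1$. Then $\lambda_*=\rho(\mathcal B)=(\Delta-1)a$.*

*(iii) Fix $P\ge1$, and suppose a second intersection round is performed at least once in every $P$ consecutive steps. Then DSISO with reset gains is ISS, whatever the value of $\lambda_*$.*

*Proof.* See Appendix C. ∎

Part (iii) reflects the familiar fact that a faster cop always wins [15]. It shows that the rate of one round per sample, adopted in [1] for simplicity, is critical. Exactness can also be restored without speeding up any message.

**Corollary 1** (Sensorless Relays). *One can add agents without states or sensors to $\mathcal G$, preserving all distances between the original agents, so that the following holds. For every attack-free plant on $\mathcal G$ with $A\ge0$ that satisfies Assumption 3, DSISO with reset gains returns the original intervals $\mathcal I_k^*(i,s)$ at all original agents.*

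*Proof.* The standard map $p\mapsto(\ell(p,q))_{q\in\mathcal V}$ embeds $\mathcal G$ isometrically in $\{0,\dots,\operatorname{diam}\mathcal G\}^N$, where points at maximum-norm distance one are adjacent. Balls in this graph are discrete boxes, so it is Helly. The sensor data that can reach an original agent are unchanged, and Theorem 3(i) applies. ∎

This construction is exponentially large, but much smaller ones may exist. For the four-cycle, one relay adjacent to all four agents suffices.

## V. Example

Consider the line diagram of the IEEE 14-bus system, with edges

1–2, 1–5, 2–3, 2–4, 2–5, 3–4, 4–5, 4–7, 4–9, 5–6, 6–11, 6–12, 6–13, 7–8, 7–9, 9–10, 9–14, 10–11, 12–13, 13–14.

Give each bus one state. This example uses only the topology, and is not the reduced generator model simulated in [1].

For each bus $s$ on the hexagon 4–5–6–11–10–9, the only $j$ whose neighborhood contains both hexagon neighbors of $s$ is $j=s$. A robber can therefore stay on the hexagon forever. Let $a$ be the least modulus of the twelve couplings along it. The indicator $g$ of the pairs $(i,s)\in\Omega$ with $s$ on the hexagon satisfies $\mathcal Fg\ge ag$. Hence $a\ge1$ rules out every ISS box observer, whatever the other entries of $A$ are.

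Now add communication links from bus 6 to buses 4, 9, 10 and 14. Buses 1, 3, 2, 8 and 7 can be dismantled in that order, after which bus 6 is adjacent to all remaining buses. By Theorem 2, DSISO is now stable for every plant on this graph. The graph is still not Helly, since $\mathcal N_1$, $\mathcal N_3$ and $\mathcal N_6$ meet pairwise but have no common vertex. By Theorem 3, the intervals can be arbitrarily wider than necessary.

## VI. Conclusion and Future Work

For locally coupled and locally sensed plants satisfying the attack rank condition, intersection once per sample can be made stable for all plants exactly on cop-win graphs. Under Assumption 3, it is lossless for all nonnegative plants exactly on Helly graphs. The impossibility statements concern boxes in the given coordinates, and do not exclude other coordinates or richer sets. Characterizations for agents that measure only part of their subsystem, and for exactness under sensor noise, remain open.

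## Appendix

### A. Elimination of the Attack

Drop the superscript $i$. By Assumption 1,

$$
\begin{aligned}
d_{1,k}&=S^{-1}(z_{1,k}-C_1x_k-D_1v_k),\\
d_{2,k}&=(C_2GV_2)^\dagger\big(z_{2,k+1}-D_2v_{k+1}-C_2(Ax_k+Bw_k+GV_1d_{1,k})\big).
\end{aligned}
$$

Thus $d_k=Kx_k+E\eta_k+\Phi\xi_k$, where the rows of $K$ are combinations of the rows of $C$ and $CA$. The input intervals of DSISO have half-width at most $|K|h_k(i,\cdot)+|E|\bar\eta$.

Put $T=I-\Gamma C_2$, and substitute this expression for $d_k$ into the identity

$$
\begin{aligned}
x_{k+1}={}&T(Ax_k+Bw_k+Gd_k)+\Gamma(z_{2,k+1}-D_2v_{k+1})\\
&+L(z_{2,k}-C_2x_k-D_2v_k).
\end{aligned}
$$

This gives (2), as in [1], with $\mathtt A=T(A+GK)-LC_2$.

The rows of $\mathtt A-A$ are combinations of the rows of $C$ and $CA$. By Assumption 2, these vanish in every column $t$ with $\ell(i,t)\ge2$, which proves (4).

For the reset gains, $T=I-\Pi^i$ and $L=0$, so the rows of $\mathtt A$ owned by $i$ vanish. If $H$ has full column rank, then $d_{2,k}$ is absent and $w_k$ enters only through $TBw_k$.

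### B. Proof of Lemma 1

(i) We show by induction that side $s$ of $\mathcal X^i_k$ contains $[-g_k(i,s),g_k(i,s)]$. This is clear at $k=0$. It also holds off $\Omega$, because every box contains the true state $0$.

Fix $(i,s)\in\Omega$ and $j\in\mathcal N_i$. Define $x$ by $x_t=\operatorname{sgn}(A_{st})\,g_k(j,t)$. Since $\mathcal X_k^j$ is a box, it contains $\pm x$. The vector $x$ is supported on $\{t:\ell(j,t)\ge2\}$, so $C^jx=C^jAx=0$.

Take $w=0$ or, if $B=I$, take $w=\omega_se_s$, where $e_s$ is the $s$-th unit vector. As $\pi(s)\ne j$, we have $C^jBw=0$. Thus both vectors $\pm(Ax+Bw)$ are consistent with $y_k^j=y^j_{k+1}=0$, using zero attack and zero sensor noise. They lie in $\mathcal X^{j,0}_{k+1}$, and their $s$-th entries are

$$
\pm\Big(\sum_t|A_{st}|\,g_k(j,t)+(Bw)_s\Big).
$$

Intersecting over $j\in\mathcal N_i$ completes the induction.

(ii) If $(i,s)\notin\Omega$, choose $j=\pi(s)$ in (3). Row $s$ of $\mathtt A^j$ vanishes, so $h_k(i,s)\le c_1\epsilon$ for $k\ge1$, where $c_1=\max_j\|\mathtt L^j\|$.

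If $(i,s)\in\Omega$, split row $s$ in (3) by columns. By (4), the columns with $\ell(j,t)\ge2$ give the sum in (5). The other columns and the noise contribute at most $(\|\mathtt A^j\|+1)c_1\epsilon$. ∎

### C. Proof of Theorem 4

(i) The proof follows a cop who walks along the robber's trail. Fix $\mu>\rho(\mathcal B)$ and put $\phi=\sum_{m\ge0}(\mathcal B/\mu)^m\mathbf 1$. Then $\phi\ge\mathbf 1$ and $\mathcal B\phi\le\mu\phi$. Define

$$
\alpha_k(r)=\max\left\{\frac{f_k(i,s)}{\phi(p,s)}:\ \ell(p,s)=1,\ \ell(i,p)\le r\right\}.
$$

We have $\alpha_k(0)=0$, since $f_k$ vanishes off $\Omega$. Taking $p$ to be the penultimate vertex of a shortest path also gives, for $r\ge1$,

$$
f_k(j,t)\le\|\phi\|\,\alpha_k(r-1)\qquad\text{whenever }\ell(j,t)\le r. \tag{10}
$$

Let $r\ge1$, $(i,s)\in\Omega$, $\ell(p,s)=1$ and $\ell(i,p)\le r$. Choose $j\in\mathcal N_i$ with $\ell(j,p)\le r-1$. Then $\ell(j,s)\le r$ and

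$$
f_{k+1}(i,s)\le\sum_t|A_{st}|\,f_k(j,t).
$$

For nonzero terms with $\pi(t)\notin\{p,\pi(s)\}$, we have $f_k(j,t)\le\alpha_k(r)\,\phi(\pi(s),t)$. These terms sum to at most $\mu\,\alpha_k(r)\,\phi(p,s)$. The remaining terms have $\ell(j,t)\le r$, so (10) applies to them. Hence

$$
\alpha_{k+1}(r)\le\mu\,\alpha_k(r)+\|A\|\,\|\phi\|\,\alpha_k(r-1).
$$

By induction on $r$, each $\alpha_k(r)$ is at most $\mu^k$ times a polynomial in $k$. Applying (10) with $r=\operatorname{diam}\mathcal G$ gives $\lambda_*\le\mu$. Now let $\mu\downarrow\rho(\mathcal B)$.

(ii) Every row of $\mathcal B$ sums to $(\Delta-1)a$, so this number equals $\rho(\mathcal B)$. In (5) we have $j\ne s$. If two proper neighbors of $s$ lay in $\mathcal N_j$, there would be a triangle or a four-cycle. Thus $\mathcal F\mathbf 1_\Omega\ge(\Delta-1)a\,\mathbf 1_\Omega$. Since $\Omega\ne\emptyset$, we get $\lambda_*\ge(\Delta-1)a$, and (i) gives equality.

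(iii) Let $b_k(r)=\max\{h_k(i,s):\ell(i,s)\le r\}$. The proof of Lemma 1(ii) applies to the first round of each step, and a second round only shrinks the boxes. Hence $b_k(1)\le c\epsilon$ for $k\ge1$. Choosing $j$ in (5) on a shortest path from $i$ to $\pi(s)$ gives

$$
b_{k+1}(r)\le\|A\|\,b_k(r)+c\epsilon,\qquad k,r\ge1.
$$

When step $k+1$ has a second round, the same right side bounds $b_{k+1}(r+1)$. Start from $r=1$ at any time $k\ge1$. Within $P\operatorname{diam}\mathcal G$ steps, the radius reaches the diameter. So $\|h_k\|\le c'\epsilon$ for all $k>P\operatorname{diam}\mathcal G$, with $c'$ independent of $k$. By (3), the finitely many earlier widths are at most a constant times $\|\bar x\|+\epsilon$. ∎
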